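# Count the Rain and Spare the Battery: Carbon and Wear Optimized Timely E-Truck Transportation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to plan the path, speeds, and charging of an e-truck under a hard deadline so as to minimize carbon cost plus battery wear, with wear measured by rainflow cycle counting. This standard measure depends on the whole charge history. Exact polynomial-time methods have therefore required convexity, and routing studies use surrogates.

We show that neither is necessary. On any acyclic graph of $S$ truck states, a plan of minimum cost plus *exact* rainflow wear can be found in $O(S^3)$ time, for *arbitrary* cycle prices. This yields a polynomial-size linear programming formulation, and an approximation scheme for continuous speeds and charging times that never misses the deadline. For smooth wear models, we also show that remembering $O(1/\sqrt\epsilon)$ turning points gives error $\epsilon$ per unit of throughput. The resulting algorithm is linear in the graph size and also works under uncertainty.

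We complement these algorithms with three lower bounds. The cubic exponent is optimal unless all-pairs shortest paths has a truly subcubic algorithm. The memory bound is optimal up to a logarithmic factor. Exact planning under uncertainty is PSPACE-complete.

## 1 Introduction

Heavy-duty trucks cause about a quarter of US transportation CO$_2$ emissions [3]. How much electrification helps depends on where and when the trucks charge. Su, Lin, and Chen [1] captured this in the carbon footprint optimization (CFO) problem, which chooses a path, speeds, and charging decisions under a deadline.

A carbon-optimized plan takes large charges where electricity is clean, and deep charge cycles age a battery. The authors of [1] raise this issue and suggest a penalty for reaching a station with a low state of charge (SoC). Battery life assessment uses a different measure. It decomposes the SoC profile into cycles by *rainflow counting* and prices each cycle by its depth, mean SoC, and other conditions [4–6].

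In this paper, we ask whether one can plan optimally against the rainflow measure itself. There are three obstacles.

*Exponential memory.* The wear caused by the next action depends on all turning points whose cycles are still open. With $B$ SoC levels, there are exponentially many such histories.

*Non-convexity.* Routing is discrete, charging is nonlinear, and fitted cycle prices need not be convex.

*Cycles across stages.* A cycle opened at one station may close many stops later, and each regenerative descent may nest another cycle inside it. Wear does not separate over road segments or stages.

| Approach | Wear model | Discrete decisions | Guarantee for rainflow wear | Time |
|---|---|---|---|---|
| CFO [1, 2] | none | ✓ | none | polynomial |
| Convex programs [7, 8] | convex in depth | ✗ | exact or piecewise linear | polynomial |
| Vehicle planning [9, 10] | surrogate | ✓ | none | – |
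| Storing all open cycles | function of SoC | ✓ | exact | exponential in $B$ |
| **Theorem 2** | arbitrary | ✓ | exact | $O(S^3)$ |
| **Theorem 4** | smooth | ✓ | $\epsilon$ per unit throughput | $B^{O(1/\sqrt\epsilon)}$ per arc |

*Table 1: Approaches to wear-aware planning.*

Our **contributions** are as follows.

▷ We give an exact $O(S^3)$-time algorithm for arbitrary cycle prices (Theorem 2). To our knowledge, it is the first exact polynomial-time method for general rainflow costs outside convex programming. It also covers stationary storage.

▷ We extend it to the continuous CFO model with wear, keeping the deadline exact (Theorem 3).

▷ We construct a wear counter whose error falls quadratically with the number of turning points it stores. It gives near-optimal plans and adaptive policies in time linear in the graph size (Theorem 4).

▷ We prove that neither algorithm can be substantially improved, in the senses made precise in Theorem 1.

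## 2 Related Work

**Carbon-Aware E-Truck Operation.** The stage-expanded formulation and a dual method with a posterior bound are due to [1]. Su, Lin, Chen, and Zeng [2] show that finding a feasible plan is NP-hard and give a bi-criteria approximation scheme. Neither algorithm accounts for wear.

**Optimization with Rainflow Wear.** Shi et al. [7] study the convexity of rainflow wear for convex functions of depth and apply a subgradient method. Xu et al. [8] give a piecewise linear model for that case. These are the closest algorithmic results. Studies of vehicle routing and truck charging use simpler surrogates [9, 10]. Kwon and Zhu [11] add a few recent turning points to the state of a learning controller. Our counter also stores few turning points, but selects them so that the error is provably small.

**Rainflow Counting and Grammar-Constrained Paths.** Order independence of rainflow counting and its description by band crossings are classical [12, 13]. We reprove the forms we need in Lemmas 1 and 2. Tabulating subpaths by their endpoints is standard for context-free path problems [14], and storing a vertex on a stack is a familiar device in hardness proofs for such problems (see, e.g., [15]). What we add is the connection between these problems and rainflow optimization, in both directions.

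## 3 Problem Formulation

### 3.1 System Model

**Driving and Charging.** As in [1], the truck moves through $N+1$ copies of the road network, joined at charging stations. We split each stop into a waiting arc and a charging arc. An *action* is an arc $e$ with a duration $t\in[t_e^{lb},t_e^{ub}]$. If it starts at time $\tau$ with SoC $\beta$, it costs $F_e(\beta,\tau,t)$, which includes priced carbon and any tolls. It ends with SoC

$$
g_e(\beta,t)=\begin{cases}\min\{B,\ \beta-\kappa_e(t)\}&\text{driving},\\ \beta&\text{waiting},\\ Q_e\big(Q_e^{-1}(\beta)+t\big)&\text{charging}.\end{cases}
$$

Here $B$ is the capacity, $\kappa_e$ is the possibly negative energy consumption, and $Q_e$ is a concave charging curve. Each $g_e$ is nondecreasing and 1-Lipschitz in $\beta$. The SoC is monotone during an action, so we record it only between actions.

**Rainflow Wear.** A *state* records the truck's position, time, and SoC. Fix a total order $\prec$ on states that sorts them by SoC, with ties broken arbitrarily. For states, "between" means strictly between in this order. The four-point rainflow method [5] applies two rules to the sequence of visited states for as long as possible.

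- **R1.** Delete an entry that lies between its two neighbors.
- **R2.** If consecutive entries $u,w,p,v$ satisfy $u\prec p\prec w\prec v$ or $u\succ p\succ w\succ v$, delete $w,p$ and record the *cycle* $(w,p)$.

What remains is the *residue*, and its adjacent pairs are the *half-cycles*. For example, the profile $100,20,60,40,90$ has the cycle $(60,40)$ and the half-cycles $(100,20)$ and $(20,90)$.

Three consecutive entries $u,v,z$ form a *widening* turn if $u$ is between $v$ and $z$. They form a *narrowing* turn if $z$ is between $u$ and $v$.

**Lemma 1.** *The cycles and the residue do not depend on the order of deletions. A sequence admits no deletion exactly when its consecutive triples are widening turns followed by narrowing turns, where either group may be empty.*

The proof is in Appendix A.1. Given real functions $\Phi,\Psi$ on pairs of states, the *wear* of a sequence $P$ is

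$$
W(P)=\sum_{\text{cycles }(w,p)}\Phi(w,p)+\sum_{\text{half-cycles }(u,v)}\Psi(u,v).
$$

A cycle's price may thus depend on its depth, its mean SoC, and the times and places of its turning points.

The usual special case is a *stress function*: a symmetric function $f$ of the two SoCs with $f(a,a)=0$, where $\Phi=f$ and $\Psi=f/2$.

For an SoC sequence $x$ and a *band* $a<b$, mark the entries at most $a$ as *low* and those at least $b$ as *high*. Drop the other entries, and let $n_{a,b}(x)$ be the number of adjacent unequal marks. For integer SoCs, put $\mu(a,a+1)=f(a,a+1)$ and

$$
\mu(a,b)=f(a,b)-f(a+1,b)-f(a,b-1)+f(a+1,b-1)\qquad(b-a\ge2).
$$

**Lemma 2.** *For a stress function, the wear depends only on the SoC sequence $x$. If the SoCs are integers, then*

$$
W(x)=\tfrac12\sum_{a<b}\mu(a,b)\,n_{a,b}(x).\tag{1}
$$

*If $f$ is $L$-Lipschitz in each argument, then $|W(x)-W(x')|\le L\|x-x'\|_1$ for real sequences of equal length.*

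The proof is in Appendix A.2. We write $\mathrm{TV}(x)=\frac1B\sum_i|x_{i+1}-x_i|$ for the *throughput* of $x$.

### 3.2 Carbon and Wear Optimization Problem

**State Graph.** A *state graph* is a directed acyclic graph with $S$ states, $m$ arcs with real costs $c$, an origin $s$, and a set of terminal states other than $s$. The time- and battery-expanded graph of [1] is an example. In it, every path from $s$ to a terminal respects the deadline and the battery limits. The carbon and wear optimization problem is

$$
\textsf{CWO}:\qquad \min\ c(P)+W(P)\quad\text{over paths }P\text{ from }s\text{ to a terminal.}
$$

We return to continuous decisions in Section 4.3. Arithmetic operations and function evaluations have unit cost.

**Uncertainty.** In *adaptive* CWO, the outgoing arc at some states is drawn at random with given rational probabilities. This can model a Markov carbon intensity that is recorded in the state. All maximal paths end at terminals. We minimize the expected objective over policies that may use the entire history.

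**Counters.** A *counter* is a finite directed graph with initial and final weights on its nodes, and with an SoC value and a weight on each arc. It prices an SoC sequence by the least total weight of a walk that spells the sequence. Counters formalize the familiar approach of adding a summary of the SoC history to each state and then computing a shortest path.

The next theorem limits what any algorithm can achieve, even for a convex wear model.

**Theorem 1.** *Let the SoCs lie in $\{0,\dots,B\}$, and let $f(a,b)=((b-a)/B)^2$.*

*(a) Suppose CWO with $B=O(\log S)$ and $O(\log S)$-bit costs can be solved in time $O(S^{3-\delta})$ for some $\delta>0$. Then all-pairs shortest paths with polynomially bounded integer weights has a truly subcubic algorithm.*

*(b) A counter that prices every sequence $x$ within $\epsilon\,\mathrm{TV}(x)$ of $W(x)$ has $2^{\Omega(\min\{B,\,1/\sqrt\epsilon\})}$ nodes.*

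*(c) Deciding whether the optimum of adaptive CWO is at most a given number is PSPACE-complete. Unless $\mathrm P=\mathrm{NP}$, this optimum cannot be approximated within $\epsilon$ in time polynomial in the input size, $B$, and $1/\epsilon$.*

The proof is in Appendix A.3. It uses the battery as a memory: a narrowing SoC pattern writes a bit string, and a widening pattern reads it back.

### 3.3 Remark on Challenges and Novelty

Expanded graphs can track time, SoC, and the number of stops. By Theorem 1(b), tracking exact wear in this way takes exponentially many nodes.

We therefore do not build a plan from its beginning to its end. We build it from its innermost cycles outward, reading R1 and R2 as rules for joining subpaths. Lemma 1 guarantees that the cycles found inside a subpath remain cycles in every plan that contains it.

## 4 Efficient Algorithms with Performance Guarantee

### 4.1 The Swing Decomposition

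A *swing* from $u$ to $v$ is a path with at least one arc whose interior states all lie between $u$ and $v$. Its *inner cost* is its arc cost plus the prices of its cycles. Let $M(u,v)$ be the least inner cost of such a swing. Missing swings and missing arcs have cost $\infty$.

**Lemma 3.** *A path from $u$ to $v$ is a swing exactly when its residue is $(u,v)$. The swings from $u$ to $v$ are exactly the following paths, where $p$ is between $u$ and $v$, and $w$ is between $p$ and $v$:*

1. *single arcs;*
2. *concatenations of swings $u\to p\to v$;*
3. *concatenations of swings $u\to w\to p\to v$.*

*Inner costs add under these concatenations, with the extra term $\Phi(w,p)$ in the third case.*

The proof is in Appendix A.4. The lemma gives the recurrence

$$
M(u,v)=\min\Big\{c(u,v),\ \min_{p\text{ between }u,v}\big[X(u,p,v)+M(p,v)\big]\Big\},\tag{2}
$$

$$
X(u,p,v)=\min\Big\{M(u,p),\ \min_{w\text{ between }p,v}\big[M(u,w)+M(w,p)+\Phi(w,p)\big]\Big\}.\tag{3}
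$$

For fixed $u$ and $p$, expression (3) is a running minimum as $v$ moves away from $p$ in SoC. This saves a factor of $S$.

### 4.2 An Exact Algorithm

It remains to choose the residue. The *residue graph* has the nodes $(u,v,\mathsf{wide})$ and $(u,v,\mathsf{narrow})$ for each pair with $M(u,v)<\infty$. Both have weight $M(u,v)+\Psi(u,v)$. Its arcs are:

- $(u,v,\mathsf{wide})\to(v,z,\mathsf{wide})$, if $u,v,z$ is a widening turn;
- $(u,v,\text{either flag})\to(v,z,\mathsf{narrow})$, if $u,v,z$ is a narrowing turn.

**Algorithm 1.** Number the states $1,\dots,S$ in topological order.

```
M(u,v) ← least cost of an arc from u to v, or ∞, for all u, v
for u = S down to 1:
    for p = u+1 to S:
        X ← M(u,p)
        for each v with p between u and v, nearest to p in ≺ first:
            if v < p:  X ← min{X, M(u,v) + M(v,p) + Φ(v,p)}
            else:      M(u,v) ← min{M(u,v), X + M(p,v)}
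find a lightest path in the residue graph from a node (s,·,wide)
    to a node whose second state is a terminal
expand its nodes into optimal swings and return their concatenation
```

### 4.3 Performance Analysis

**Optimality and Time Complexity.** Our main result places no condition on the wear model.

**Theorem 2.** *For every state graph and all real $c,\Phi,\Psi$, Algorithm 1 solves CWO exactly in $O(S^3+m)$ time and $O(S^2)$ working space.*

The proof is in Appendix A.5. Theorem 1(a) matches the exponent. Rainflow counting can also be embedded exactly in larger optimization models.

**Corollary 1.** *Encode each feasible path by the indicators of its arcs, cycles, and half-cycles. The convex hull of these vectors is a linear image of a polyhedron with $O(S^3+m)$ variables and constraints.*

**Continuous Speeds and Charging Times.** Now consider plans of at most $K$ actions in the model of Section 3.1, with deadline $T$. If each of the $|\mathcal E|$ road segments is used at most once per stage, as in [1], then $K=(N+1)|\mathcal E|+2N$ suffices.

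Scale so that $T=B=1$, and let wear be given by a stress function $f$. For some $L\ge1$, assume that:

- each $g_e$ is $L$-Lipschitz in $t$;
- $f$ and each $F_e$ take values in $[0,L]$ and are $L$-Lipschitz in each argument.

Let $\mathrm{OPT}_\alpha$ be the infimum of cost plus wear over the plans that meet the deadline and keep the SoC at least $\alpha$.

**Theorem 3.** *Let $0<\epsilon\le\alpha$ and $\mathrm{OPT}_\alpha<\infty$. In time polynomial in the size of the stage-expanded graph, $K$, $L$, and $1/\epsilon$, one can find a plan that meets the deadline, keeps the SoC at least $\alpha-\epsilon$, and has cost plus wear at most $\mathrm{OPT}_\alpha+\epsilon$.*

The proof is in Appendix A.6.

### 4.4 Large Networks and Uncertain Intensities

Cubic time is too much for very large graphs, and Theorem 1(c) rules out an efficient exact adaptive algorithm unless $\mathrm P=\mathrm{PSPACE}$. A small error removes both difficulties.

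Let the SoCs lie in $\{0,\dots,B\}$. Call a stress function *$\Lambda$-smooth* if $|\mu(a,b)|\le\Lambda/B^2$ whenever $b-a\ge2$. This holds if $f$ is a $C^2$ function of $(a/B,b/B)$ on $a\le b$ whose mixed derivative is bounded by $\Lambda$ in absolute value. Convexity is not required.

Our counter stores the current residue. When the residue grows too long, the counter closes one cycle early, choosing a cycle whose depth is close to the depths of both its neighbors. The error is governed by the *product* of the two differences.

**Theorem 4.** *For every $\Lambda$-smooth stress function and integer $q\ge1$, there is a deterministic counter that stores at most $4q+4$ SoC values and whose price $\widetilde W$ satisfies*

$$
|\widetilde W(x)-W(x)|\le \Lambda\,\mathrm{TV}(x)/q^2\qquad\text{for every }x.
$$

*Consequently, if every path has throughput at most $\Theta$, then CWO and adaptive CWO can be solved within $2\epsilon\Lambda\Theta$ of the optimum in time $m\,(B+2)^{O(1/\sqrt\epsilon)}$, for any $0<\epsilon\le1$.*

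The proof is in Appendix A.7. The counter uses $O(\epsilon^{-1/2}\log B)$ bits. By Theorem 1(b), $\Omega(\epsilon^{-1/2})$ bits are necessary when $B\ge\epsilon^{-1/2}$.

## 5 Discussion

**Scope.** Our results are worst-case guarantees, and we report no experiments. The lower bounds concern state graphs with general arc costs and chance moves. We do not claim them for instances in which carbon is the only arc cost.

**Applications Beyond E-Trucks.** A stationary battery over $T$ slots has a state graph with $S=O(TB)$. Theorem 2 schedules it optimally on that grid under any cycle prices, including with negative electricity prices, nonlinear efficiencies, and on/off power limits. It applies equally when SoC is replaced by a mechanical load, the setting for which rainflow counting was invented [4].

## 6 Conclusion

Exact rainflow wear can be optimized together with path, speed, and charging decisions in cubic time in the number of states, although tracking it along a plan takes exponentially many memory states. For smooth wear models, $O(1/\sqrt\epsilon)$ stored turning points suffice for near-optimal planning, including under uncertainty. Whether the factor $\log B$ between our two memory bounds can be removed is left open.

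## A Appendix

### A.1 Proof of Lemma 1

Two different applicable deletions remove disjoint blocks. Indeed, R1 removes an entry that is not a local extremum, while R2 removes two local extrema. Also, R2 cannot apply to both $(w,p)$ and $(p,v)$. The first requires $w$ to be between $p$ and $v$, and the second requires $v$ to be between $w$ and $p$.

Each of the two deletions remains applicable after the other. For a given block, applicability requires a specified neighbor to be above the whole block and the other neighbor to be below it. Every deleted entry lies between the neighbors of its own block. So when a neighbor of one block is deleted with the other block, its replacement lies farther out in the same direction.

Thus any two applicable deletions commute. Induction on the length proves order independence.

Finally, R1 is inapplicable exactly when every triple is a widening or narrowing turn. R2 applies exactly when a narrowing turn is immediately followed by a widening turn. ∎

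### A.2 Proof of Lemma 2

Fix a band $a<b$, and identify entries with their SoCs. Deleting an entry that lies weakly between its neighbors does not change $n_{a,b}$. Now delete $w,p$ from consecutive entries $u,w,p,v$ with $u\le p\le w\le v$.

- If $p\le a$ and $w\ge b$, the marks low, high, low, high become low, high. The count falls by two.
- If $p>a$, neither deleted entry is low, and if either is high then so is $v$. The count is unchanged.
- If $w<b$, neither is high, and if either is low then so is $u$. The count is unchanged.

The mirror case is the same.

By Lemma 1, the SoC ranges of the half-cycles first grow and then shrink under inclusion. Those containing $[a,b]$ are therefore consecutive, and each contributes one change of mark. The entries up to the start of the first such half-cycle cannot include both marks, since they lie in a range that does not contain $[a,b]$. The same holds after the last one, and for the whole residue if there is none. Hence

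$$
n_{a,b}(x)=2\,\#\{\text{cycles containing }[a,b]\}+\#\{\text{half-cycles containing }[a,b]\}.
$$

By inclusion–exclusion, these counts determine the weighted number of cycles with each nondegenerate range. So $W$ does not depend on tie-breaking. For integer SoCs, we have $f(a,b)=\sum_{a\le a'<b'\le b}\mu(a',b')$, which gives (1).

For the last claim, consider a closed cone of sequences that are sorted by one fixed permutation. A single pairing is valid throughout the cone, and each entry belongs to at most one cycle or two half-cycles. So $W$ is $L$-Lipschitz in $\ell_1$ on the cone. The segment from $x$ to $x'$ splits into finitely many pieces, each within one such cone. ∎

### A.3 Proof of Theorem 1

**The gadget.** We first use the levels $-k,\dots,k$ and the stress $(b-a)^2$. Then $\mu(a,b)=2$ whenever $b-a\ge2$.

Let $P$ end at $0$ and let $P'$ start at $0$. Passage counts add under concatenation for every band in which $0$ is marked. The remaining bands are $[-i,j]$ with $i,j\ge1$. Call such a band a *conflict* if the last mark of $P$ and the first mark of $P'$ both exist and differ. By (1),

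$$
W(PP')=W(P)+W(P')+\#\{\text{conflicts}\}.\tag{4}
$$

For $x\in\{-1,1\}^k$, let block $h$ be $(0,\ hx_h,\ -hx_h,\ 0)$. Let $\omega(x)$ consist of the blocks $k,k-1,\dots,1$ in this order, and let $\bar\omega(x)$ be its reversal.

The wear of a single block does not depend on its sign. When block $h$ is appended to the blocks $k,\dots,h+1$, the conflicts are as follows.

- The $h^2$ bands with $i,j\le h$ are conflicts exactly when $x_h=x_{h+1}$.
- Exactly half of the $2h$ bands with $\min(i,j)\le h$ and $\max(i,j)=h+1$ are conflicts.
- No other band is a conflict. Either block $h$ has no mark, or blocks $h+1$ and $h$ both reach only the nearer end of the band.

So $W(\omega(x))$ is a constant plus $\sum_{h<k}h^2\,\mathbf 1[x_h=x_{h+1}]$. Charge a toll of $h^2$ whenever $x_h\ne x_{h+1}$. Wear plus tolls then equals a constant $C=O(k^3)$ for every $\omega(x)$. The same holds for $\bar\omega(x)$, since (1) is invariant under reversal.

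For $i\ne j$, the last mark of $\omega(x)$ in the band $[-i,j]$ is at the nearer end, whatever $x$ is. For $i=j$, it is on the side of $-x_i$. With $d_H$ denoting Hamming distance, (4) gives

$$
W\big(\omega(x)\bar\omega(y)\big)=W(\omega(x))+W(\omega(y))+d_H(x,y).\tag{5}
$$

With tolls, writing $x$ and then reading $y$ costs $2C+d_H(x,y)$. For (a) and (c), shifting the levels by $k$ and dividing all costs by $B^2=4k^2$ gives the normalization in the theorem.

**(a)** We use the result of [16] that a truly subcubic algorithm for detecting a negative-weight triangle gives one for all-pairs shortest paths. It thus suffices to find a minimum-weight triangle in a complete tripartite graph with $n$ vertices per part. Shift and scale its weights into $[0,1/4]$.

Give the vertices $i$ of the first part distinct strings $x(i)$ of length $k=\lceil\log_2n\rceil$. For each $i$, create a path spelling $\omega(x(i))$ from the origin and a path spelling $\bar\omega(x(i))$ to a terminal, both with tolls. Represent the other two parts by states of level $0$. Use the given weights on arcs from the ends of the writing paths to the second part, from the second part to the third, and from the third part to the starts of the reading paths.

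The path through $i,j,l,i'$ costs $2C+d_H(x(i),x(i'))$ plus three weights, whose sum is at most $3/4$. An optimal path therefore has $i=i'$ and identifies a minimum-weight triangle. Here $S=O(n\log n)$ and $B=O(\log n)$.

**(b)** Let $k=\lfloor\min\{B/2,\ 1/(23\sqrt\epsilon)\}\rfloor$, and assume $k\ge1$. Map level $z$ to the SoC $(z+k)\lfloor B/(2k)\rfloor$. This multiplies all wear values by a common factor of at least $1/(16k^2)$. Each sequence $\omega(x)\bar\omega(y)$ has throughput at most $4k$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ strings. We can therefore greedily select at least $e^{k/8}$ strings with pairwise distances at least $k/4$.

Let $A(x,y)$ be the counter's price for $\omega(x)\bar\omega(y)$. For each selected $x$, fix a walk attaining $A(x,x)$. Suppose the walks for $x\ne y$ are at the same node after their first halves. Exchanging their second halves gives

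$$
A(x,y)+A(y,x)-A(x,x)-A(y,y)\le0.
$$

By (5) and the accuracy of the counter, the left side is at least

$$
\frac{2\cdot k/4}{16k^2}-16\epsilon k=\frac1{32k}-16\epsilon k>0.
$$

This is a contradiction, so the counter has at least $e^{k/8}$ nodes.

**(c)** Depth-first evaluation of the tree of histories uses polynomial space. For hardness, take a quantified CNF formula with $\ell$ clauses whose variables are quantified in the order $x_k,\dots,x_1$. As in games against nature [17], we replace the universal choices by fair coins. The state graph has three phases.

1. It writes $\omega(x)$ with tolls. The policy chooses the existential variables, and coins choose the others.
2. A clause is drawn uniformly. The policy picks one of its literals, say the one asserting $x_i=\sigma$.
3. It reads $\bar\omega(y)$ with tolls, where $y_i=\sigma$ and coins choose the other coordinates.

Tolls involve only adjacent bits, and we need one copy of phase 3 per literal. The graph therefore has polynomial size. The expected cost of a policy is

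$$
2C+\frac{k-1}2+\Pr[\text{the chosen literal is false}].
$$

Every sequence of coin outcomes has positive probability. So the last term can be made zero exactly when the formula is true, which proves PSPACE-hardness.

If all variables are existential, the optimal last term is $0$ for a satisfiable formula and at least $1/\ell$ otherwise. After normalization, an error of $1/(3\ell B^2)$ thus suffices to decide satisfiability. ∎

### A.4 Proof of Lemma 3

Undoing a deletion inserts entries that lie between two existing neighbors. So a path with residue $(u,v)$ is a swing. Each of the three listed forms is also a swing, by definition.

Conversely, take a swing with a nonempty interior, and assume $u\prec v$ by symmetry. Let $w$ be its highest interior state, and let $p$ be its lowest state from $w$ onward.

- If $p=w$, then $v$ immediately follows $p$, and the swing has the second form.
- Otherwise $u\prec p\prec w\prec v$. By the choice of $w$ and $p$, the pieces $u\to w$, $w\to p$, and $p\to v$ are swings. This is the third form.

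Now consider any concatenation of the second or third form. By induction on length, each piece reduces to its endpoints. One further application of R1 or R2 leaves $(u,v)$, and R2 records $(w,p)$. By Lemma 1, this order of deletions gives the true residue and the true cycles. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*The table.* We claim that when iteration $(u,p)$ starts, all rows with index greater than $u$ are correct, and so are the entries $M(u,v)$ with $v\le p$.

Assume this holds. A finite term in (3) has $u<w<p$, so it uses only correct entries. When the scan reaches $v$, it has passed exactly the states between $p$ and $v$. The variable $X$ then equals $X(u,p,v)$, and the iteration applies the term of (2) indexed by $p$. All finite terms for $M(u,p+1)$ are indexed by states up to $p$, so that entry is correct afterward. The claim follows by induction.

*The residue.* By Lemma 1, the residue-graph paths starting at a node $(s,\cdot,\mathsf{wide})$ describe exactly the sequences from $s$ that admit no deletion and whose adjacent states are joined by swings.

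Cut any path $P$ at the states of its residue. Each piece reduces to its endpoints, so it is a swing by Lemma 3. Thus $c(P)+W(P)$ is at least the weight of the corresponding residue-graph path.

Conversely, expand a residue-graph path into optimal swings. Reducing each swing to its endpoints leaves a sequence that admits no deletion. By Lemma 1, the objective of the expanded path equals the weight of the residue-graph path. The two optima therefore agree.

*Complexity.* The loops take $O(S^3)$ time. The residue graph is acyclic, has $O(S^2)$ nodes, and has $O(S^3)$ arcs that can be generated when needed. One back-pointer per entry recovers the plan. This proves Theorem 2.

For the corollary, we follow the method of [18]. After removing the values that are identically $\infty$, the algorithm is a circuit of $O(S^3+m)$ minimum and addition gates with inputs $c,\Phi,\Psi$. Introduce one variable per gate. Bound each minimum gate above by each of its inputs, and each addition gate by the sum of its inputs. Maximizing the output variable gives the value of the circuit.

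The costs appear only on the right-hand side of this linear program, and they appear linearly. Its dual thus minimizes $\langle(c,\Phi,\Psi),Ay\rangle$ over $y\in Y$, where the matrix $A$ and the polyhedron $Y$ do not depend on the costs. Every linear function has the same minimum over $AY$ as over the convex hull in the corollary. Both sets are closed and convex, so they coincide. ∎

### A.6 Proof of Theorem 3

Choose a step $h$, with $1/h$ a polynomially bounded integer, such that

$$
\rho:=2(K+1)(L+1)h\le\frac{\epsilon}{9L(K+1)}.
$$

Write $\lfloor\cdot\rfloor_h$ for rounding down to a multiple of $h$. Allow only the admissible durations that are at most $1$ and lie in $t_e^{lb}+h\mathbb Z$.

A state consists of a position, the number of actions taken (at most $K$), a nominal time $\hat\tau\le1$, and a nominal SoC $\hat\beta\ge\alpha-\epsilon$. Start with the initial SoC rounded down. Action $(e,t)$ costs $F_e(\hat\beta,\hat\tau,t)$ and leads to the nominal values $\hat\tau+\lfloor t\rfloor_h$ and $\lfloor g_e(\hat\beta,t)\rfloor_h$. This state graph has polynomial size. We compare its paths with actual plans in both directions.

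- *From paths to plans.* Execute the actions of a path. Each $g_e$ is nondecreasing and 1-Lipschitz in $\beta$, so the true SoC stays in $[\hat\beta,\hat\beta+(K+1)h]$. In particular, it is at least $\alpha-\epsilon$. The true time stays within $Kh$ of $\hat\tau$.
- *From plans to paths.* Take a plan that is admissible for $\mathrm{OPT}_\alpha$, and round its durations down to allowed values. Its total duration remains at most $1$. By induction, the nominal SoCs differ from the original ones by at most $h+K(L+1)h\le\rho\le\epsilon$. The nominal times differ by at most $2Kh$. So the rounded plan is a path of the state graph.

In each comparison, all SoCs, times, and durations differ by at most $\rho$. By Lemma 2, the objectives differ by at most

$$
3LK\rho+L(K+1)\rho\le4L(K+1)\rho.
$$

To enforce the true deadline, we index by rounded cost, as in [19]. Round $c$, $\Phi$, and $\Psi$ down to multiples of $h$. Every path objective then falls by at most $2Kh\le\rho$ and takes one of at most $2KL/h+1$ values.

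Replace each number in Algorithm 1 by a table that gives the least *true duration* for each rounded cost. Cycle and half-cycle prices have duration zero. Minimum becomes entrywise minimum, and addition becomes min-plus convolution. The proof of Theorem 2 still applies, because the rules generate every path with its exact cost and durations add. Each table operation takes polynomial time.

Return a path of least rounded cost among those of true duration at most $1$. Its true objective exceeds that of any admissible plan by at most $8L(K+1)\rho+\rho\le\epsilon$. ∎

### A.7 Proof of Theorem 4

**The counter.** The counter stores a list of SoCs. It appends each new value and then applies R1 and R2, with weak inequalities, for as long as possible. For each use of R2 it charges $f(w,p)$. By Appendix A.2 and (1), these deletions lower the wear by exactly the amount charged, whatever input follows.

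If the list still has $4q+5$ entries, the counter makes one *forced deletion*, described below. At the end of the input, it charges the wear of the remaining list.

**Choosing a forced deletion.** Call the absolute differences of adjacent entries *depths*. Since R1 does not apply, the list alternates strictly up and down. Since R2 does not apply, no depth is at most both of its neighbors. The $4q+4$ depths therefore split into an increasing run and a nonincreasing run. Reading the longer run backward if necessary, we obtain consecutive depths

$$
B\ge e_0\ge e_1\ge\dots\ge e_{2q+1}>0.
$$

By telescoping, some $i\in\{2,4,\dots,2q\}$ satisfies

$$
\theta:=\sqrt{e_{i-1}}-\sqrt{e_{i+1}}\le\sqrt B/q.
$$

Put $r=\sqrt{e_i}$, $\lambda=\sqrt{e_{i-1}}-r$, and $\gamma=r-\sqrt{e_{i+1}}$, so that $\lambda+\gamma=\theta$. Then $e_{i-1}-e_i=2r\lambda+\lambda^2$ and $e_i-e_{i+1}\le\min\{2r\gamma,r^2\}$. Hence

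$$
(e_{i-1}-e_i)(e_i-e_{i+1})\le r^2(4\lambda\gamma+\lambda^2)\le2\theta^2e_i\le\frac{2Be_i}{q^2}.\tag{6}
$$

Let $z,u,w,p,v$ be the five entries, in the chosen reading direction, whose depths are $e_{i-2},e_{i-1},e_i,e_{i+1}$. The counter deletes $w,p$ and charges $f(w,p)$.

**Error of one forced deletion.** The argument below concerns only passage counts, so it is unaffected by reversing time or reflecting the SoC axis. We may therefore assume $u\le p<v\le w\le z$. Fix a band $a<b$, and allow arbitrary entries before and after these five.

- If $b>w$, neither deleted entry is high, and if either is low then so is $u$. The count is unchanged.
- If $b\le w$ and $a\ge p$, the marks of $u,w,p$ are low, high, low. The count falls by exactly two.
- If $b\le w$ and $a<p$, neither deleted entry is low. The count is unchanged if $b\le v$, because $v$ is high. It is also unchanged if $a<u$, because $z$ is high and $u$ is not low.

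In (1), the bands of the second case account for exactly $f(w,p)$. The only bands not yet covered satisfy $u\le a<p$ and $v<b\le w$. There are $(e_{i-1}-e_i)(e_i-e_{i+1})$ of them. Each has width at least two, and its count changes by at most two. By smoothness and (6), the charge differs from the true decrease in wear by at most $2\Lambda e_i/(Bq^2)$.

**Total error.** Consider the stored list followed by the unread input. No deletion increases the throughput of this sequence, and a forced deletion lowers it by exactly $2e_i/B$. Summing over all forced deletions gives

$$
|\widetilde W(x)-W(x)|\le\Lambda\,\mathrm{TV}(x)/q^2.
$$

**Planning.** Take $q=\lceil1/\sqrt\epsilon\rceil$, and attach the stored list to every state. The product graph is acyclic and has at most $m(B+2)^{4q+4}$ arcs. Backward induction on it minimizes $c+\widetilde W$. With chance states, it minimizes the expectation of $c+\widetilde W$ over all history-dependent policies, because the list is a deterministic function of the history. On every path, this objective differs from $c+W$ by at most $\epsilon\Lambda\Theta$. The computed plan or policy is therefore within $2\epsilon\Lambda\Theta$ of the optimum. ∎
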